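\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\smallskip\noindent\emph{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Deterministic Online Kernel-based Feature Extraction\\ in Nearly Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online feature extractor assigns a short vector to each datum on arrival and never revises it, so that inner products of these vectors can stand in for kernel values. When all $N$ data are known in advance, order $\log N$ features are sufficient for a fixed additive accuracy, and necessary in the worst case. This paper shows that nearly the same number suffices online and deterministically, hence even when the data react to earlier features. For every kernel with $\kappa(\bx,\bx)\le1$ and every stream of known length $N$, all kernel values are reproduced within $\epsilon$ by $\log N\cdot(\epsilon^{-1}\log\log N)^{O(1/\sqrt\epsilon)}$ features. For fixed $\epsilon\le1/4$, this is optimal up to a power of $\log\log N$. If a fixed set of coordinates may enter the inner product with a negative sign, the exponent becomes an absolute constant, so the dependence on $1/\epsilon$ is polynomial. In both cases, every function in the unit ball of the kernel's Hilbert space is approximated on the whole stream by a linear function of the features. By contrast, for the Gaussian kernel in high input dimension, every feature map fixed in advance needs $\Omega(N)$ features to attain a small constant error on adaptive streams. The extractors retain all past data, and no bound on run time is claimed. A budgeted version stores $O(W/\sqrt\epsilon)$ data vectors and reproduces all kernel values within lag $W$ on an infinite stream.
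\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{kernel} machine can be replaced by a linear one once each datum $\bx_n$ has been given a feature vector $\bz_n\in\mathbb R^r$ with $\bz_i^\top\bz_n\simeq\kappa(\bx_i,\bx_n)$. The cost of the linear learner then depends on $r$. In batch operation, the required $r$ is well understood. For a bounded kernel, the Johnson--Lindenstrauss lemma \cite{JL} reproduces all values on $N$ data within $\epsilon$ using $O(\epsilon^{-2}\log N)$ features. This order is optimal unless $\epsilon$ is very small \cite{LN,AK}, and it can be attained deterministically \cite{EIO}.

Random projections and random Fourier features \cite{RR} also operate one datum at a time; see \cite{BBV} for related mappings. Their guarantees for $N$ data presume that the data are independent of the random map. That premise fails when the features influence what is observed next, and linear sketches are known to be vulnerable to adaptively chosen inputs \cite{HW,BRVV}. A data-driven alternative was put forward by Sheikholeslami, Berberidis, and Giannakis \cite{SBG}. Their subspace tracker computes the features of each datum once and passes them to a linear learner running in parallel. Its kernel approximation bounds assume independent, identically distributed fitting errors, and refer to a single subspace. This leaves a basic question: how many features does a data-driven extractor need on an \emph{arbitrary} stream, when features cannot be revised?

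Several lines of work bear on this question. Streaming Nystr\"om methods and streaming kernel principal component analysis (PCA) \cite{CLV,GPP} maintain a summary whose coordinates change over time. Online PCA \cite{BGKL} emits irrevocable features, but controls an aggregate reconstruction error rather than each kernel value. Terminal embeddings \cite{EFN,MMMR,NN} preserve distances from any new point to a fixed set, but not distances among the new points. Outer bi-Lipschitz extensions \cite{MMMR} do cover new pairs, using extra dimensions and losing a constant factor per extension. Deterministic online embeddings of general metrics \cite{NR,BFT} have distortion that grows with the number of points or the aspect ratio. None of these results gives a deterministic online extractor with small entrywise error and $r=o(N)$.

The present work answers the question up to a power of $\log\log N$, for bounded kernels, known $N$, and fixed accuracy, with no restriction on memory or computation. Section~\ref{sec:prelim} identifies a class of streams that can be compressed online. Section~\ref{sec:stage} develops an almost isometric transformation that moves a stream toward this class, at negligible cost in the eventual number of features. Repeating it $O(\log\log N)$ times yields the main results in Section~\ref{sec:main}, namely
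\[
r\le\log N\Big(\frac{\log\log N}{\epsilon}\Big)^{O(1/\sqrt\epsilon)}
\qquad\text{and}\qquad
r\le\log N\Big(\frac{\log\log N}{\epsilon}\Big)^{O(1)}
\]
for the Euclidean inner product and for a signed one, respectively. That section also shows that $\Omega(\log N)$ features are always needed in the worst case, and that maps fixed in advance need $\Omega(N)$ on adaptive, high-dimensional data. Section~\ref{sec:budget} treats sliding windows on a memory budget, and Section~\ref{sec:stability} gives the consequences for classification and regression.

Several ideas are borrowed. Rotating slowly across geometrically spaced scales is the spiral used in \cite{MMMR} to extend near-isometries of the line. The square-root recursion over time follows van Emde Boas \cite{vEB}. The search for a time at which to compress each component was suggested by the private interior-point problem \cite{BNSV}. Projections are derandomized by conditional expectations, as in \cite{EIO}. The main new ingredient is the convex program \eqref{eq:qp}, whose optimality conditions remain valid against data that have not yet arrived.

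\section{Preliminaries and Problem Statement}\label{sec:prelim}

Data $\bx_1,\ldots,\bx_N$ arrive in sequence. An \emph{online extractor} outputs $\bz_n\in\mathbb R^r$ at time $n$, as a function of the kernel values among $\bx_1,\ldots,\bx_n$. The goal is
\begin{equation}\label{eq:goal}
|\bz_i^\top\bz_n-\kappa(\bx_i,\bx_n)|\le\epsilon,\qquad 1\le i\le n\le N .
\end{equation}
A deterministic extractor that meets \eqref{eq:goal} on every sequence also meets it when $\bx_n$ is chosen after seeing $\bz_1,\ldots,\bz_{n-1}$. Logarithms are to base two, and the following assumptions are adopted.

\smallskip
\noindent{\bf(A1)} \emph{The kernel is positive semidefinite, with $\kappa(\bx,\bx)\le1$.}

\noindent{\bf(A2)} \emph{The length $N\ge16$ and the accuracy $0<\epsilon\le1/4$ are given in advance. Arithmetic is exact, and past data may be stored.}
\smallskip

Incremental Gram--Schmidt orthogonalization gives, at time $n$, a vector $\phi_n$ in the unit ball of $H:=\mathbb R^N$ with $\ip{\phi_i}{\phi_n}=\kappa(\bx_i,\bx_n)$. An object is \emph{known at time $j$} if it is a function of $\phi_1,\ldots,\phi_j$.

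A random projection is reliable on a moderate number of vectors determined before it is drawn. It is therefore also reliable on their combinations with small $\ell_1$-norm. To exploit this, each datum will be spread over many copies of $H$, each with a set of times at which its projection might be drawn.

A \emph{layout} is a finite set of \emph{channels} $\nu$, each with a nonempty set of \emph{checkpoints} $\mathcal T_\nu\subseteq\{1,\ldots,N\}$. Layouts never depend on the data. The associated space is $\mathcal H=\bigoplus_\nu H$. A channel has \emph{started} at time $n$ if $\min\mathcal T_\nu\le n$.

\stmt{Definition 1} Let $X_n\in\mathcal H$ be known at time $n$, and let $R,M\ge1$. The stream $X=(X_n)$ is \emph{$(R,M)$-anchored} if there are lists $\mathcal D_1,\ldots,\mathcal D_N$ with the following properties.
\begin{itemize}
\item The list $\mathcal D_j$ is known at time $j$, and contains at most $M$ vectors from the unit ball of $\mathcal H$.
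\item Each $X_n$ is a linear combination of members of $\mathcal D_1,\ldots,\mathcal D_n$, with coefficients of $\ell_1$-norm at most $R$.
\item If $a\in\mathcal D_j$ is used in this combination, every channel on which $a$ is nonzero has a checkpoint in $[j,n]$.
\end{itemize}

An anchored stream vanishes on channels that have not started. A direct sum of anchored streams is anchored, with the parameters added. The input $(\phi_n)$ is $(1,1)$-anchored in the layout with one channel and all $N$ times as checkpoints. Streams at the opposite extreme can be compressed.

\stmt{Proposition 1} \emph{Suppose that $X$ is $(R,M)$-anchored and every channel has exactly one checkpoint. For $0<\eta\le1$, there is a deterministic online choice of $\bz_n\in\mathbb R^r$, with $r=O(R^4\eta^{-2}\log(NM))$, such that $|\bz_i^\top\bz_n-\ip{X_i}{X_n}|\le\eta$ for all $i,n$.}

\prf See the Appendix. \done

It remains to pass from $N$ checkpoints per channel to one, while nearly preserving inner products and keeping $R$ small.

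\section{Splitting a Stream across Time Blocks}\label{sec:stage}

This section describes one \emph{stage} of the extractor. Its input is an $(R,M)$-anchored stream with $\|X_n\|\le2$.

\subsection{Decomposition at several scales}

In each channel, select \emph{block starts} $s_1<\cdots<s_b$ from $\mathcal T_\nu$, with $s_1=\min\mathcal T_\nu$, and put $s_{b+1}=\infty$. Their dependence on $\nu$ is suppressed. At time $n$, block $\beta$ is \emph{finished} if $s_{\beta+1}\le n$, and \emph{current} if $s_\beta\le n<s_{\beta+1}$. Let $\mathcal H'=\bigoplus_{\nu,\beta}H$, and define the sum and tail operators by
\[
(\sS P)_\nu=\sum_\beta P_{\nu\beta},\qquad(\sT P)_{\nu\beta}=\sum_{\beta'>\beta}P_{\nu\beta'} .
\]
They satisfy
\begin{equation}\label{eq:sts}
\sS^*\sS=\sI+\sT+\sT^* .
\end{equation}
Let $\sE_n:\mathcal H\to\mathcal H'$ place the component of each started channel in its current block, with zeros elsewhere. Let $\sC_n$ be the orthogonal projection of $\mathcal H'$ onto the blocks finished at time $n$. These operators do not depend on the data.

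The stage has parameters $0<\delta\le1/3$ and $0<\theta\le1/2$, and uses $m$ scales. Set
\[
\tau_k=\delta\theta^k,\qquad\sigma_k=\delta^2\theta^{2m-k}\quad(1\le k\le m),\qquad\Gamma=\delta^{-2}\theta^{-2m}\ge36 .
\]
At time $n$, it computes vectors $v_{n1},\ldots,v_{nm}\in\mathcal H$ as follows. Let $\bA_n$ be the matrix with columns
\begin{equation}\label{eq:cols}
\tfrac13\,\sC_t\sE_jv_{jk},\qquad j<t\le n,\quad1\le k\le m .
\end{equation}
For each $k$, solve
\begin{equation}\label{eq:qp}
\min_{c,\,v}\ \tfrac12\|X_n-\sS\bA_nc-v\|^2+\tau_k\|c\|_1
\quad\text{s.t.}\quad\|\bA_n^*\sT(\bA_nc+\sE_nv)\|_\infty\le\sigma_k,
\end{equation}
where $v$ is supported on the started channels. The constraint makes the later blocks of the representation nearly orthogonal to the earlier ones.

Problem \eqref{eq:qp} is convex, coercive, and strictly feasible. It therefore has a minimizer $(c_{nk},v_{nk})$ and a vector $c'_{nk}$ of signed Lagrange multipliers, which are selected by any fixed rule. Put
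\[
P_{nk}=\bA_nc_{nk}+\sE_nv_{nk},\qquad V_{nk}=\bA_nc'_{nk},\qquad p_{nk}=\sS P_{nk},\qquad q_{nk}=X_n-p_{nk} .
\]
The constraint contributes $\ip{V_{nk}}{\sT P_{nk}}$ to the Lagrangian. Stationarity in $v$ gives $q_{nk}=\sE_n^*\sT^*V_{nk}$. Since $V_{nk}$ is supported on finished blocks, this reads
\begin{equation}\label{eq:q}
q_{nk}=\sS V_{nk}.
\end{equation}
By \eqref{eq:sts}, it follows that $\sS^*q_{nk}-\sT^*V_{nk}=(\sI+\sT)V_{nk}=:Y_{nk}$. Stationarity in $c$ and complementary slackness now give
\begin{equation}\label{eq:kkt}
\|\bA_n^*Y_{nk}\|_\infty\le\tau_k,\qquad
\ip{\bA_nc_{nk}}{Y_{nk}}=\tau_k\|c_{nk}\|_1=:u_{nk},\qquad
\ip{\sT P_{nk}}{V_{nk}}=\sigma_k\|c'_{nk}\|_1=:w_{nk}.
\end{equation}

Different data are decomposed with different matrices $\bA_n$. Their decompositions are nevertheless compatible.

\stmt{Proposition 2} \emph{For all times $i,n$, in either order, and all scales $k,l$,}
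\begin{align}
&\ip{p_{nk}}{q_{nk}}=u_{nk}+w_{nk}\le1,\label{eq:diag}\\
&|\ip{p_{ik}}{q_{nl}}|\le\theta^{l-k}(u_{ik}+w_{nl})+2\delta\,\mathbf 1_{\{i\ne n\}},\label{eq:cross}\\
&|\ip{p_{ik}}{p_{nl}}-\ip{P_{ik}}{P_{nl}}|\le3\delta .\label{eq:lift}
\end{align}
\emph{Moreover, $\|c_{nk}\|_1\le\Gamma/6$, $\|c'_{nk}\|_1\le\Gamma/2$, and $\|v_{nk}\|\le3$.}

\prf Call $\frac13\sE_jv_{jk}$ and $\frac13\sC_t\sE_jv_{jk}$ \emph{atoms}, for any $j,t,k$. We have $\sC_n\sC_t=\sC_{\min(n,t)}$, and $\sC_t\sE_j=0$ for $t\le j$. Hence $\sC_na$ is either zero or a column of $\bA_n$, for every atom $a$. Both $\sT P_{nl}$ and $Y_{nl}$ are supported on blocks finished at time $n$. Thus \eqref{eq:qp} and \eqref{eq:kkt} imply
\begin{equation}\label{eq:future}
|\ip a{\sT P_{nl}}|\le\sigma_l,\qquad|\ip a{Y_{nl}}|\le\tau_l
\end{equation}
for all atoms, \emph{including those created after time $n$}.

The vectors $P_{ik}$ and $V_{nl}$ are combinations of atoms with $\ell_1$-norms at most $\|c_{ik}\|_1+3$ and $\|c'_{nl}\|_1$, respectively. By \eqref{eq:sts} and \eqref{eq:q},
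\begin{equation}\label{eq:pq}
\ip{p_{ik}}{q_{nl}}=\ip{\sT P_{ik}}{V_{nl}}+\ip{P_{ik}}{Y_{nl}} .
\end{equation}
By \eqref{eq:future}, its modulus is at most
\[
\sigma_k\|c'_{nl}\|_1+\tau_l\|c_{ik}\|_1+3\tau_l=\theta^{l-k}(w_{nl}+u_{ik})+3\tau_l .
\]
Here $3\tau_l\le2\delta$. This last term is absent for $i=n$, because $\sE_nv_{nk}$ is orthogonal to $Y_{nl}$. This proves \eqref{eq:cross}.

For $(i,k)=(n,l)$, equations \eqref{eq:pq} and \eqref{eq:kkt} give the equality in \eqref{eq:diag}. The inequality follows from $\ip pq\le\|p+q\|^2/4$. Consequently, $\|c_{nk}\|_1\le1/\tau_m\le\Gamma/6$ and $\|c'_{nk}\|_1\le1/\sigma_1\le\Gamma/2$.

The difference in \eqref{eq:lift} equals $\ip{P_{ik}}{\sT P_{nl}}+\ip{\sT P_{ik}}{P_{nl}}$. Its modulus is at most $2\sigma_m(1/\tau_m+3)=2\delta(1+3\tau_m)\le3\delta$.

Finally, \eqref{eq:diag} gives $\|p_{nk}\|\le\|X_n\|\le2$. The two summands of $P_{nk}$ occupy different blocks, so $\|v_{nk}\|^2\le\|P_{nk}\|^2\le4+3\delta\le9$. \done

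\subsection{Outputs and their checkpoints}

Let $\lambda,\rho\in\mathbb R^m$ be probability vectors. Let $\mu\in\mathbb R^m$ satisfy $\sum_k\mu_k=0$ and $\|\mu\|_1\le3$. The stage emits a \emph{fine}, a \emph{coarse}, and a \emph{junction} stream, in the following layouts.
\begin{center}
\begin{tabular}{llll}
\hline
Stream & Value at time $n$ & Channels & Checkpoints\\
\hline
fine & $F_n=\sum_k\lambda_kP_{nk}$ & $(\nu,\beta)$ & $\mathcal T_\nu\cap[s_\beta,s_{\beta+1}]$\\
coarse & $Q_n=\sum_k\rho_kq_{nk}$ & $\nu$ & $\{s_1,\ldots,s_b\}$\\
junction & $U_n=\sum_k\mu_kP_{nk}$ & $(\nu,\beta)$ & $\{s_\beta,s_{\beta+1}\}\setminus\{\infty\}$\\
\hline
\end{tabular}
\end{center}
A stage is \emph{terminal} if every input channel has at most two checkpoints and all of them are block starts. A terminal stage retains only the checkpoint $s_\beta$ for a channel $(\nu,\beta)$, and only $s_b$ for a coarse channel.

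\stmt{Proposition 3} \emph{Let $M'=4mN^2M$. In a nonterminal stage, $F\oplus Q$ is $(R+2\Gamma,M')$-anchored and $U$ is $(3\Gamma,M')$-anchored. In a terminal stage, each of $F,Q,U$ is $(3\Gamma R,M')$-anchored, with one checkpoint per channel.}

\prf By \eqref{eq:q}, we have $v_{nk}=X_n-\sS\bA_n(c_{nk}+c'_{nk})$. Therefore
\begin{equation}\label{eq:expand}
P_{nk}=\sE_nX_n+\big[\bA_nc_{nk}-\sE_n\sS\bA_n(c_{nk}+c'_{nk})\big],\qquad q_{nk}=\sS\bA_nc'_{nk}.
\end{equation}
The coefficients in the bracket have $\ell_1$-norm at most $\Gamma$, as do those of $q_{nk}$.

Consider a column $a=\frac13\sC_t\sE_jv_{jk}$ of $\bA_n$. It occupies at most one block per channel. Hence $a$, $\sS a$, and $\sE_n\sS a$ have norm at most one, and all are known at time $j$. On each block occupied by $a$, we have $j<s_{\beta+1}\le n$. Thus $s_{\beta+1}$ supplies the checkpoint in $[j,n]$ for $a$ and for $\sS a$. For $\sE_n\sS a$, it is supplied by the start of the current block, which lies in $[s_{\beta+1},n]$. Only block starts have been used so far.

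Next, expand $\sE_nX_n$ into terms $\sE_ny$ with $y\in\mathcal D_j$, as in Definition~1. On each channel of $y$, the last checkpoint not exceeding $n$ is at least $j$. It is also a checkpoint of the fine channel of the current block. In $U_n$, these terms cancel because $\sum_k\mu_k=0$.

The new list for time $j$ consists of all the vectors $\sE_ny$, $a$, $\sS a$, $\sE_n\sS a$ above that belong to the relevant space, for all $n,t,k$. There are at most $NM+2mN+mN^2\le M'$ of them. This proves the first claim.

In a terminal stage, the checkpoints just exhibited for $\sE_ny$, $\sE_n\sS a$, and $\sS a$ are the retained ones. Only the columns $a$ themselves need another representation. Such a column occupies first blocks of channels with $s_1\le j<s_2$. These channels have no finished block at time $j$, so $v_{jk}$ agrees with $X_j$ on them. Hence $a=\frac13\sC_t\sE_jX_j$.

Expanding $X_j$ writes $a$ as a combination of vectors $\sC_t\sE_jy$, with $y\in\mathcal D_i$ and $\ell_1$-norm at most $R/3$. Each channel involved has a checkpoint in $[i,j]$, which must be $s_1$. These vectors are known at time $i$. List them in place of the columns $a$; there are at most $N^2M$ per time, so the bound $M'$ still holds. The representation of $P_{nk}$ now has $\ell_1$-norm at most $R+\Gamma R/18+2\Gamma/3\le\Gamma R$, and the second claim follows. \done

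\stmt{Remark 1} A nonterminal stage increases $R$ additively. This is because \eqref{eq:qp} is solved jointly over all channels, with one coefficient per column of $\bA_n$. Multiplying $R$ even by a constant at each of $\log\log N$ stages would cost a power of $\log N$.

\subsection{Weights for the Euclidean inner product}

A single split $X_n=p_{nk}+q_{nk}$ does not preserve inner products, because its parts are correlated. The remedy is to rotate gradually, as $k$ grows, from the fine output through the junction output to the coarse one.

Take $\theta=1/2$ and $0<\alpha\le1/2$. Let $m=2h$, where $h$ is the least integer with $(\pi/2)(1+\alpha)^{1-h}\le\sqrt\delta$. Define angles $\omega_0=\omega_m=0$ and $\omega_k=(\pi/2)(1+\alpha)^{-|k-h|}$ for $0<k<m$. Define unit vectors and their differences by
\begin{equation}\label{eq:euclid}
g_k=\begin{cases}(\cos\omega_k,\ \sin\omega_k,\ 0),&k\le h,\\(0,\ \sin\omega_k,\ \cos\omega_k),&k\ge h,\end{cases}
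\qquad d_k:=g_{k-1}-g_k=:(\lambda_k,\ \mu_k,\ -\rho_k).
\end{equation}
Then $\lambda$ and $\rho$ are probability vectors, $\sum_k\mu_k=0$, $\|\mu\|_1=2$, and $\sum_k\|d_k\|\le\pi$.

The next result bounds the error of a stage by the energy that leaves its fine and coarse outputs. This bound will telescope across stages.

\stmt{Proposition 4} \emph{With the weights \eqref{eq:euclid}, let $\mathcal E_n=\|X_n\|^2-\|F_n\|^2-\|Q_n\|^2$. Then $\mathcal E_n\ge-3\delta$, and for all $i,n$,}
\[
\big|\ip{F_i}{F_n}+\ip{Q_i}{Q_n}+\ip{U_i}{U_n}-\ip{X_i}{X_n}\big|\le20\alpha^2(\mathcal E_i+\mathcal E_n)+150\delta .
\]

\prf {\bf Step 1.} Fix a time and omit its index. Put $e_k=\ip{p_k}X=\|p_k\|^2+u_k+w_k$ for $1\le k\le m$, with $e_0=0$ and $e_{m+1}=\|X\|^2$. By \eqref{eq:diag} and \eqref{eq:cross},
\[
\|p_{k+1}\|^2-\|p_k\|^2\ge2\ip{p_k}{q_k-q_{k+1}}\ge2(u_k+w_k)-u_k-w_{k+1}.
\]
Setting $w_0=u_{m+1}=0$, we obtain
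\begin{equation}\label{eq:inc}
\Delta_j:=e_{j+1}-e_j\ge w_j+u_{j+1}\ge0\quad(0\le j\le m),\qquad\sum_j\Delta_j=\|X\|^2 .
\end{equation}
The cases $j=0$ and $j=m$ follow directly from \eqref{eq:diag}. Also, $\|p_k\|^2\le e_k$ and $\|q_k\|^2\le\|X\|^2-e_k$. Convexity and summation by parts give
\begin{equation}\label{eq:diss}
\bar{\mathcal E}:=\|X\|^2-\Big\|\sum_k\lambda_kp_k\Big\|^2-\Big\|\sum_k\rho_kq_k\Big\|^2
\ge\sum_k(\rho_k-\lambda_k)e_k=\sum_j(1-\cos\omega_j)\Delta_j\ge\frac25\sum_j\omega_j^2\Delta_j .
\end{equation}
By \eqref{eq:lift}, $|\mathcal E-\bar{\mathcal E}|\le3\delta$. In particular, $\mathcal E\ge-3\delta$.

{\bf Step 2.} Consider
\[
\bar X_n:=(\sS F_n,\ \sS U_n,\ Q_n)=g_m\otimes X_n+\sum_kd_k\otimes p_{nk}.
\]
Expand $\ip{\bar X_i}{\bar X_n}$. For $k<l$, replace $\ip{p_{ik}}{p_{nl}}$ by $\ip{p_{ik}}{X_n}-\ip{p_{ik}}{q_{nl}}$. For $k>l$, use $\ip{X_i}{p_{nl}}-\ip{q_{ik}}{p_{nl}}$, and for $k=l$ use the average of the two expressions. The resulting coefficient of $\ip{p_{ik}}{X_n}$ is
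\[
\Big\langle d_k,\ g_m+\sum_{l>k}d_l+\tfrac12d_k\Big\rangle=\tfrac12\ip{g_{k-1}-g_k}{g_{k-1}+g_k}=0 .
\]
The same holds for $\ip{X_i}{p_{nk}}$. Applying \eqref{eq:cross} to the remaining terms yields
\begin{equation}\label{eq:spiral}
|\ip{\bar X_i}{\bar X_n}-\ip{X_i}{X_n}|\le\sum_{k\le l}2^{k-l}\|d_k\|\|d_l\|\,(u_{ik}+w_{il}+u_{nk}+w_{nl})+4\pi^2\delta .
\end{equation}

{\bf Step 3.} Let $\zeta_j=\alpha\omega_j+\sqrt\delta$. We have $\|d_1\|,\|d_m\|\le\omega_1\le\sqrt\delta$, and $\|d_k\|\le\alpha\min(\omega_{k-1},\omega_k)$ for $1<k<m$. Hence, for $0\le j\le m$,
\[
\|d_k\|\le(1+\alpha)^{k-j-1}\zeta_j\quad(k>j),\qquad\|d_k\|\le(1+\alpha)^{j-k}\zeta_j\quad(k\le j).
\]
Since $(1+\alpha)/2\le3/4$, the coefficients of $u_{j+1}$ and $w_j$ in \eqref{eq:spiral} are at most $4\zeta_j^2$, for either time. By \eqref{eq:inc} and \eqref{eq:diss}, each of the two times contributes at most
\[
\sum_j4\zeta_j^2\Delta_j\le\sum_j(8\alpha^2\omega_j^2+8\delta)\Delta_j\le20\alpha^2\bar{\mathcal E}+32\delta\le20\alpha^2\mathcal E+47\delta .
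\]
By \eqref{eq:lift}, replacing $\sS F$ and $\sS U$ by $F$ and $U$ changes the inner product by at most $3\delta(\|\lambda\|_1^2+\|\mu\|_1^2)=15\delta$. Finally, $94+4\pi^2+15<150$. \done

\subsection{Weights for a signed inner product}

If some coordinates may be subtracted, three scales are enough. Take $m=3$ and $\theta=\delta$, and emit two junction streams $U^+$ and $U^-$, using
\begin{equation}\label{eq:signed}
\lambda=\rho=(0,1,0),\qquad\mu^+=\tfrac1{\sqrt2}(-1,0,1),\qquad\mu^-=\tfrac1{\sqrt2}(-1,2,-1).
\end{equation}

\stmt{Proposition 5} \emph{With the weights \eqref{eq:signed}, for all $i,n$,}
\[
\big|\ip{F_i}{F_n}+\ip{Q_i}{Q_n}+\ip{U^+_i}{U^+_n}-\ip{U^-_i}{U^-_n}-\ip{X_i}{X_n}\big|\le60\delta .
\]
\emph{Moreover, $\|F_n\|^2+\|Q_n\|^2\le\|X_n\|^2+3\delta$ and $\|U_n^+\|^2+\|U_n^-\|^2\le2\|X_n\|^2+30\delta$.}

\prf Put $y_n=p_{n2}-p_{n1}$ and $y'_n=p_{n3}-p_{n2}=q_{n2}-q_{n3}$. Then $\sS U_n^\pm=(y_n\pm y'_n)/\sqrt2$, so
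\[
\ip{\sS U_i^+}{\sS U_n^+}-\ip{\sS U_i^-}{\sS U_n^-}=\ip{y_i}{y'_n}+\ip{y_n}{y'_i}.
\]
These two terms approximate the cross terms in $\ip{p_{i2}+q_{i2}}{p_{n2}+q_{n2}}$. Indeed,
\[
\ip{p_{i2}}{q_{n2}}-\ip{y_i}{y'_n}=\ip{p_{i2}}{q_{n3}}+\ip{p_{i1}}{q_{n2}}-\ip{p_{i1}}{q_{n3}},
\]
and each term on the right has modulus at most $4\delta$ by \eqref{eq:diag} and \eqref{eq:cross}. The two cross terms thus cost $24\delta$. Removing $\sS$ costs $3\delta(1+2+8)=33\delta$ by \eqref{eq:lift}.

Since $\ip{p_{nk}}{q_{nk}}\ge0$, we have $\|p_{n2}\|^2+\|q_{n2}\|^2\le\|X_n\|^2$. For the same reason, every $p_{nk}$ lies in the ball with diameter $[0,X_n]$, so $\|y_n\|,\|y'_n\|\le\|X_n\|$. The norm bounds now follow from \eqref{eq:lift}. \done

\section{Online Kernel-based Feature Extraction}\label{sec:main}

\subsection{The extractor}

Suppose a channel has checkpoints $t_0<\cdots<t_g$, with $g\le b(b+1)$ for some integer $b\ge1$. Choose as block starts $t_0$ and every $t_{jb}$ with $0<jb<g$. Its coarse channel and each of its fine channels then have at most $b+1$ checkpoints.

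Let $b_0=1$ and $b_{j+1}=b_j(b_j+1)$, so that $b_j\ge2^{2^{j-1}}$ for $j\ge1$. With $L=1+\lceil\log\log N\rceil$, we have $b_L\ge N$. Use $b=b_{L-\ell}$ at stage $\ell=1,\ldots,L$. After stage $L$, every channel has at most two checkpoints, as does every junction channel. Algorithm~1 collects the steps.

\begin{algorithm}[h]
\caption{Deterministic online feature extraction}
\begin{algorithmic}
\State {\bf Input} $N$, $\epsilon$, and the weights \eqref{eq:euclid} or \eqref{eq:signed}
\For{$n=1,\ldots,N$}
\State Compute $X^0_n=\phi_n$
\For{$\ell=1,\ldots,L$}
\State Feed $X_n^{\ell-1}$ to stage $\ell$, set $X_n^\ell=F_n\oplus Q_n$, and set aside the junction outputs
\EndFor
\State Feed $X_n^L$ and each junction output to a terminal stage of its own
\State Compress the direct sum of all terminal outputs by Proposition~1 (separately for each sign, under \eqref{eq:signed})
\State {\bf Output} the resulting $\bz_n$
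\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and dimension analysis}

In the next two statements, $C_0$ is an absolute constant.

\stmt{Theorem 1} \emph{Under (A1)--(A2), there is a deterministic online extractor that satisfies \eqref{eq:goal} on every stream, with}
\[
r\le\log N\,\Big(\frac{\log\log N}\epsilon\Big)^{C_0/\sqrt\epsilon}.
\]

\prf Run Algorithm~1 with the weights \eqref{eq:euclid}, $\alpha=\sqrt{\epsilon/480}$, and $\delta=\epsilon/(1800L)$. By Proposition~4 and induction, $\|X_n^\ell\|^2\le1+3\ell\delta\le2$. Thus the first $L$ stages have admissible inputs.

Over these stages, the quantities $\mathcal E_n$ sum to $\|X^0_n\|^2-\|X_n^L\|^2\le1$. The direct sum of $X^L$ and the $L$ junction streams therefore reproduces all kernel values within $40\alpha^2+150L\delta$. In particular, its squared norm is at most $2$, so the terminal stages also have admissible inputs.

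In a terminal stage, $\mathcal E_n$ is at most the squared norm of the input. The $L+1$ terminal stages thus add at most $80\alpha^2+150(L+1)\delta$ to the error. The total is at most $120\alpha^2+450L\delta=\epsilon/2$.

By Proposition~3, the inputs of the terminal stages are $(1+2L\Gamma,(4mN^2)^L)$-anchored. The direct sum of their $O(L)$ outputs has one checkpoint per channel, and is $(R,M)$-anchored with $R=O(L^2\Gamma^2)$ and $\log M=O(L\log(mN))$. Proposition~1 with $\eta=\epsilon/2$ gives \eqref{eq:goal} with
\begin{equation}\label{eq:count}
r=O\big(L^9\Gamma^8\epsilon^{-2}\log(mN)\big).
\end{equation}
Here $m=O(\epsilon^{-1/2}\log(L/\epsilon))$, so $\Gamma=\delta^{-2}4^m=(L/\epsilon)^{O(1/\sqrt\epsilon)}$. The claim follows from $L\le2\log\log N$. \done

\stmt{Theorem 2} \emph{Under (A1)--(A2), there are a deterministic online extractor and a fixed diagonal matrix $\mathbf J$ with diagonal entries $\pm1$ such that, on every stream and for all $i,n$,}
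\[
|\bz_i^\top\mathbf J\bz_n-\kappa(\bx_i,\bx_n)|\le\epsilon,\qquad\|\bz_n\|^2\le C_0\log\log N,\qquad
r\le\log N\,\Big(\frac{\log\log N}\epsilon\Big)^{C_0}.
\]

\prf Use the weights \eqref{eq:signed} with $\delta=\epsilon/(1800L)$. By Proposition~5, $\|X_n^\ell\|^2\le1+3L\delta\le3/2$. Each junction stream that is set aside has squared norm at most $3+30\delta\le4$. All stages therefore have admissible inputs.

Give $X^0$ a positive sign. Let the outputs $F,Q,U^+$ of a stage inherit the sign of its input, and give $U^-$ the opposite sign. Let $X^+$ and $X^-$ be the direct sums of the positive and negative terminal outputs. There are $3L+1$ stages in all, so Proposition~5 gives
\[
|\ip{X_i^+}{X_n^+}-\ip{X_i^-}{X_n^-}-\kappa(\bx_i,\bx_n)|\le60(3L+1)\delta\le\epsilon/2,\qquad\|X^+_n\|^2+\|X_n^-\|^2=O(L).
\]
Compress $X^+$ and $X^-$ separately with $\eta=\epsilon/4$, and concatenate the results. Let $\mathbf J$ be $+1$ on the first group of coordinates and $-1$ on the second. This gives the accuracy and norm bounds. The count \eqref{eq:count} holds as before, now with $m=3$ and $\Gamma=\delta^{-8}$. \done

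\subsection{Lower bounds}

The factor $\log N$ is unavoidable, by the standard packing argument. Suppose the kernel matrix is the identity and \eqref{eq:goal} holds with $\epsilon\le1/4$. The features then have norm at most $2$ and mutual distances at least $1$. Comparing volumes gives $N\le5^r$. Thus, for fixed $\epsilon$, the least worst-case number of features satisfies
\[
\frac{\log N}{\log5}\ \le\ r\ \le\ \log N\,(\log\log N)^{O_\epsilon(1)} .
\]

It is also essential that the features depend on past data. The next result applies to random Fourier features and to arbitrary nonlinear maps.

\stmt{Proposition 6} \emph{There is an absolute integer constant $C_1$ with the following property. Let $\kappa$ be a Gaussian kernel on $\mathbb R^D$, with $D\ge C_1r$. Let $\bz:\mathbb R^D\to\mathbb R^r$ be a measurable map fixed before the stream begins, possibly at random and in secret. A source that observes only the features of its own data can generate $N=O(r)$ data on which \eqref{eq:goal} fails for $\epsilon=1/25$, with probability at least $0.9$.}

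\prf See the Appendix. \done

\section{Feature Extraction on a Budget}\label{sec:budget}

For dynamic data, the kernel mismatch in \cite{SBG} is measured over moving windows. In that setting, neither the memory nor the number of features has to grow with time.

\stmt{Proposition 7} \emph{Assume (A1), let $0<\epsilon\le1/4$ and $W\ge1$, and put $B=2\lceil8W/\sqrt\epsilon\rceil$. There is a deterministic extractor that retains, between arrivals, only the last $B$ data vectors and the time modulo $B$. On every infinite stream it satisfies $|\bz_i^\top\bz_n-\kappa(\bx_i,\bx_n)|\le\epsilon$ whenever $|i-n|\le W$, with}
\[
r\le\log B\,\Big(\frac{\log\log B}\epsilon\Big)^{O(1/\sqrt\epsilon)} .
\]

\prf For each $j\ge0$, run a copy of the extractor of Theorem~1, with length $B$ and accuracy $\epsilon/2$, on the times $n$ with $|n-jB/2|<B/2$. Multiply its output by $\cos(\pi(n-jB/2)/B)$. Even copies write to one half of the coordinates, and odd copies to the other. Each active copy can be recomputed from the last $B$ data.

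Let $0\le n-i\le W$ and $t=\pi W/B$, so that $t^2\le\epsilon/2$. Suppose first that $i$ and $n$ lie in a common interval $[jB/2,(j+1)B/2]$. The products of their weights in copies $j$ and $j+1$ are nonnegative and sum to $\cos(\pi(n-i)/B)$. The error is then at most $\epsilon/2+t^2/2$.

Otherwise, $i<jB/2<n$ for some $j$. The weights in copy $j$ are $\cos t_1$ and $\cos t_2$, where $t_1,t_2\ge0$ and $t_1+t_2\le t$. The other half of the coordinates contributes at most $2\sin t_1\sin t_2$ in modulus. The error is at most $\epsilon/2+(t_1^2+t_2^2)/2+2t_1t_2\le\epsilon/2+t^2$. \done

\section{Stability of Classification and Regression}\label{sec:stability}

The features are computed without labels. Even so, they represent every predictor in the reproducing kernel Hilbert space (RKHS) of $\kappa$, in coordinates that never change.

\stmt{Proposition 8} \emph{Under (A1)--(A2), configure either extractor for length $N+1$ and run it on any $N$ data. For every $f$ of RKHS norm at most one, there is $\bw\in\mathbb R^r$ such that}
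\[
|\bw^\top\bz_n-f(\bx_n)|\le\epsilon,\qquad n=1,\ldots,N .
\]
\emph{One can take $\|\bw\|^2\le1+\epsilon$ for the extractor of Theorem~1, and $\|\bw\|^2\le C_0\log\log(N+1)$ for that of Theorem~2.}

\prf The extractors read only inner products, so their guarantees hold for any sequence in the unit ball of the RKHS. Append $f$ to the lifted data as vector number $N+1$. This leaves $\bz_1,\ldots,\bz_N$ unchanged. The inner product of $f$ with the $n$th lifted datum is $f(\bx_n)$. Take $\bw=\bz_{N+1}$ or $\bw=\mathbf J\bz_{N+1}$, respectively. \done

Consider any labels, and any loss that is $1$-Lipschitz in the prediction, such as the hinge or absolute loss. By Proposition~8, the average loss of $\bw$ exceeds that of $f$ by at most $\epsilon$. A regret bound for a linear learner over the stated ball of weights therefore holds against the unit ball of the RKHS, with an added term $\epsilon N$. The learner never uses $\mathbf J$, so the polynomial dependence on $1/\epsilon$ in Theorem~2 is available to ordinary linear methods.

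\stmt{Remark 2} The Euclidean features also preserve the optimal value of a support vector machine. In the normalization of \cite{SBG}, the dual variables lie in $[0,C/N]$, and so have $\ell_1$-norm at most $C$. By \eqref{eq:goal}, replacing the kernel matrix with the Gram matrix of the features changes the dual objective by at most $C^2\epsilon/2$ at every feasible point. No assumption on the distribution of the data is involved.

\section{Concluding Remarks}

For bounded kernels and fixed additive accuracy, extracting features online, irrevocably, and deterministically costs at most a power of $\log\log N$ more dimensions than the worst-case batch optimum. Signed features have in addition a polynomial dependence on the accuracy, and they suffice for linear prediction. Both results come from one decomposition, which roughly takes the square root of the number of checkpoints per channel at each stage.

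The exact order is not determined here: it remains open whether $O_\epsilon(\log N)$ features suffice. The dependence on $\epsilon$ is not shown to be optimal, and the constants are large. The results concern the number of features, so an efficient implementation is a separate problem.

\section{Appendix}

\noindent\emph{Proof of Proposition 1:}

{\bf Step 1.} Pad each list with zeros to length $M$. For $a\in\mathcal D_j$ and $n\ge j$, restrict $a$ to the channels whose checkpoint lies in $[j,n]$. Call the result a \emph{probe born at time $j$}. Counted with their indices, the probes number at most $MN^2$. Each $X_n$ is a combination of probes with $\ell_1$-norm at most $R$.

Give channel $\nu$ a matrix $\boldsymbol\Omega_\nu\in\{\pm r^{-1/2}\}^{r\times N}$, to be fixed at its checkpoint. Write $\Omega a=\sum_\nu\boldsymbol\Omega_\nu a_\nu$, and output $\bz_n=\Omega X_n$. This uses only matrices fixed by time $n$. With $\xi=\eta/R^2$, it suffices to ensure that
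\begin{equation}\label{eq:probe}
|\ip{\Omega a}{\Omega y}-\ip ay|\le\xi\quad\text{for all probes }a,y .
\end{equation}

{\bf Step 2.} Let $y$ be born at time $j$, and $a$ no later. Write $a=a^-+a^+$, where $a^-$ is the part on channels with checkpoint before $j$. Then $a^-$ is zero or a probe, and $\ip{a^-}y=0$. Let $\mathcal B_{ay}$ be the event that $\|\Omega a^-\|\le2$ and \eqref{eq:probe} fails for this pair.

Hold the matrices with checkpoints before $j$ fixed, and let the others have independent uniform signs. If $\|\Omega a^-\|\le2$, then $\ip{\Omega a^-}{\Omega y}$ is a sum of independent signs whose squared coefficients total at most $4/r$. By Hoeffding's inequality, its modulus exceeds $\xi/2$ with probability at most $2e^{-r\xi^2/32}$.

For a matrix $\Omega'$ with $r$ rows and independent uniform entries $\pm r^{-1/2}$, a fixed vector $x$, and $0<t<1$, it is shown in \cite{Ach} that
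\[
\Pr\big\{\big|\|\Omega'x\|^2-\|x\|^2\big|>t\|x\|^2\big\}\le2e^{-r(t^2/4-t^3/6)} .
\]
Apply this to $a^+\pm y$ with $t=\xi/2$. By polarization, $|\ip{\Omega a^+}{\Omega y}-\ip{a^+}y|\le\xi/2$, except with probability at most $4e^{-r\xi^2/24}$. Hence $\Pr(\mathcal B_{ay})\le\pi_0:=6e^{-r\xi^2/32}$, whatever the earlier matrices are. Choose $r=O(\xi^{-2}\log(NM))$ so that $\pi_0M^2N^4<1$.

{\bf Step 3.} Define a potential $\Psi$ as a sum over pairs of probes, including each probe paired with itself. A pair whose members have both been born contributes the probability of $\mathcal B_{ay}$, given the matrices fixed so far. Every other pair contributes $\pi_0$. Initially, $\Psi<1$.

At time $j$, first compute the probes born at that time. By Step~2, this does not increase $\Psi$, whatever the datum is. Then fix the matrices with checkpoint $j$ at values that minimize $\Psi$. The average over their finitely many values equals the current $\Psi$, so this does not increase it either.

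At the end, $\Psi$ counts the events $\mathcal B_{ay}$ that occurred, so none did. For the pair $(a,a)$ we have $a^-=0$. Thus $\|\Omega a\|^2\le1+\xi\le4$ for every probe. The condition $\|\Omega a^-\|\le2$ therefore holds for every pair, and \eqref{eq:probe} follows. \done

\noindent\emph{Proof of Proposition 6:} The source estimates the linear part of the map, and then presents pairs that are correlated only along its null space.

{\bf Step 1.} Condition on the map. By restricting to a subspace and rescaling, assume that $D=C_1r$ and $\kappa(\bx,\by)=\exp(-\|\bx-\by\|^2/(2D))$. A datum with $\|\bz(\bx)\|^2>1.04$ already violates \eqref{eq:goal}. Replacing such outputs by zero, we may therefore assume that $\|\bz\|^2\le1.04$ everywhere.

Let $\mathbf G=\mathbb E[\bz(\bx)\bx^\top]$, for standard Gaussian $\bx$. The source first presents $3000D$ independent such data and forms the sample mean $\hat{\mathbf G}$. Then $\mathbb E\|\hat{\mathbf G}-\mathbf G\|_F^2\le1.04/3000$. With probability at least $0.95$, we thus have $\|\hat{\mathbf G}-\mathbf G\|_F^2\le0.01$. Condition on such an outcome. The projector $\boldsymbol\Pi$ onto the null space of $\hat{\mathbf G}$ has rank at least $D-r$, and $\|\mathbf G\boldsymbol\Pi\|_F^2\le0.01$.

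{\bf Step 2.} Draw jointly Gaussian standard vectors $\bx,\by$ with $\mathbb E[\bx\by^\top]=\boldsymbol\Pi/3$, and present $\bx$, $\by$, and $-\by$. Expand $\bz$ in orthonormal Hermite polynomials, in an eigenbasis of $\boldsymbol\Pi$ (see \cite[Ch.~11]{OD}). Distinct polynomials evaluated at $\bx$ and at $\by$ are uncorrelated. A polynomial of degree $k$ has correlation $3^{-k}$ with itself if it involves only coordinates in the range of $\boldsymbol\Pi$, and zero otherwise. Only odd degrees survive in $\bz(\by)-\bz(-\by)$, so
\[
\tfrac12\,\mathbb E\big[\bz(\bx)^\top(\bz(\by)-\bz(-\by))\big]\le\tfrac13\|\mathbf G\boldsymbol\Pi\|_F^2+\tfrac{1.04}{27}<0.042 .
\]
On the other hand, $\|\bx\mp\by\|^2/(2D)$ has mean within $1/(3C_1)$ of $1\mp1/3$, and variance $O(1/D)$. Since $e^{-1}\sinh(1/3)>0.124$, a large enough $C_1$ gives
\[
\tfrac12\,\mathbb E[\kappa(\bx,\by)-\kappa(\bx,-\by)]\ge0.122 .
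\]

{\bf Step 3.} Let $\chi$ be half the difference between the signed errors $\kappa-\bz^\top\bz$ on the pairs $(\bx,\by)$ and $(\bx,-\by)$. Then $\mathbb E\chi\ge0.08$ and $\chi\le2.04$, so $\Pr\{\chi>0.04\}\ge0.02$. When $\chi>0.04$, one of the two pairs violates \eqref{eq:goal}. Among $200$ independent triples, a violation occurs with probability at least $0.98$. The stream has $3000D+600=O(r)$ data, and the overall probability exceeds $0.9$. \done

\end{document}
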